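\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\opt}{\operatorname{opt}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}

\title{The cost of noise in online learning of smooth functions of a single variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\F_q$ consist of the absolutely continuous functions on $[0,1]$ with $\|f'\|_q\le 1$. Geneson (2021) showed for $q\ge 2$ that the optimal sum of the $(1+\epsilon)^{th}$ powers of the errors in learning $\F_q$ online is $\Theta(\epsilon^{-1/2})$. We determine how far this bound extends when the labels are noisy. Suppose that some function in $\F_q$ has total error at most $L$. We prove that the amount by which the learner's error must exceed $L$ has order $\epsilon^{-1/2}$ for $L\le\epsilon^{-1/2}$, order $\epsilon^{-1/4}L^{1/2}$ for $\epsilon^{-1/2}\le L\le\epsilon^{-5/2}$, and order $\epsilon^{-2/3}L^{(1+\epsilon)/(3+\epsilon)}$ for $L\ge\epsilon^{-5/2}$. The lower bounds use only Lipschitz functions, and we match them for every $q>1$ over any number of trials. We also solve the variant with bounded labels and $m$ trials, up to a constant factor independent of $\epsilon$, $L$, and $m$. For absolute error and $\log m\le L\le m/2$, the excess is $\Theta(L^{1/2}(\log(m/L))^{1/4})$.
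\end{abstract}

\noindent{\bf Keywords}: online learning, smooth functions, noisy labels, regret, lower bounds

\section{Introduction}

We study a noisy form of the online learning model of \cite{kl,long,gen}. On trials $t=0,1,\dots,m$, an algorithm sees a point $x_t\in[0,1]$, makes a prediction $\hat y_t$, and is then told a label $y_t\in\mathbb{R}$. Its \emph{$p$-error} is $\sum_{t=1}^m|\hat y_t-y_t|^p$, so trial $0$ is free. In the noise-free model, $y_t=f(x_t)$ for an unknown member $f$ of a known class $\F$, and $\opt_p(\F)$ is the least $p$-error that can be guaranteed for all $m$. For $1\le q\le\infty$, we write $\F_q$ for the class of absolutely continuous $f:[0,1]\to\mathbb{R}$ with $\|f'\|_q\le1$. These classes shrink as $q$ grows.

For $q\ge2$, Kimber and Long \cite{kl} showed that $\opt_2(\F_q)=1$, that $\opt_1(\F_q)=\infty$, and that $\opt_{1+\epsilon}(\F_q)=O(\epsilon^{-1})$ for $\epsilon\in(0,1)$. In the same range of $q$, Long \cite{long} proved that the optimal $1$-error in $m$ trials is $\Theta(\sqrt{\log m})$, and Geneson \cite{gen} proved that $\opt_{1+\epsilon}(\F_q)=\Theta(\epsilon^{-1/2})$. Bounds for $1<q<2$ were found by Geneson and Zhou \cite{gz} and by Xie \cite{xie}.

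Geneson's upper bound uses linear interpolation, and one wrong label is enough to break it. If the label is $0$ at $0$, then $a>0$ at $1$, and then $0$ at $\frac12,\frac34,\frac78,\dots$, linear interpolation is off by $a/2$ forever. We ask how much of the bound can be kept by any algorithm when the labels are not exact.

The $p$-error of a function $f$ is $\sum_{t=1}^m|f(x_t)-y_t|^p$, and the \emph{regret} of an algorithm against $f$ is its own $p$-error minus that of $f$. For $L\ge0$, let $\reg_p(\F,L)$ be the infimum over algorithms of the supremum of the regret. The supremum ranges over all finite sequences of trials and all $f\in\F$ that satisfy $f(x_0)=y_0$ and have $p$-error at most $L$. The free label is exact because $\F_q$ contains every constant. Thus $\reg_p(\F,0)=\opt_p(\F)$. Moreover, the optimal worst-case $p$-error is exactly $L+\reg_p(\F,L)$, since an adversary can spend any unused part of $L$ on one more trial at $x_0$.

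For squared error this problem was solved by Cesa-Bianchi, Long, and Warmuth \cite{clw}, whose results give $\reg_2(\F_2,L)=\Theta(1+\sqrt L)$. Our main result covers all exponents between $1$ and $2$.

\begin{thm}\label{main}
Let $q\in(1,\infty]$, $\epsilon\in(0,1)$, and $L\ge0$. Then
\[
\reg_{1+\epsilon}(\F_q,L)=
\begin{cases}
\Theta(\epsilon^{-1/2}) & \text{if } L\le\epsilon^{-1/2},\\[2pt]
\Theta(\epsilon^{-1/4}L^{1/2}) & \text{if } \epsilon^{-1/2}\le L\le\epsilon^{-5/2},\\[2pt]
\Theta\big(\epsilon^{-2/3}L^{\frac{1+\epsilon}{3+\epsilon}}\big) & \text{if } L\ge\epsilon^{-5/2}.
\end{cases}
\]
The constants depend only on $q$, and they are absolute for $q\ge2$.
\end{thm}

So Geneson's bound can be strengthened to a guarantee of $L+O(\epsilon^{-1/2})$ if and only if $L=O(\epsilon^{-1/2})$. In the first two ranges the regret has order $\opt+\sqrt{L\cdot\opt}$, as it does for squared error \cite{clw} and for binary classification \cite{fhmm}. That pattern fails in the third range.

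Our second result restricts the labels and the number of trials. Define $\reg^{b}_p(\F,L,m)$ in the same way as $\reg_p(\F,L)$, but allow at most $m$ trials after trial $0$ and require $|y_t-y_0|\le1$. The case $L=m$ is ordinary minimax regret. For that case, the general bounds of Rakhlin and Sridharan \cite{rs} give the rate $\min\{m^{1/2},(m/\epsilon)^{1/3}\}$ up to logarithmic factors. One might hope to replace $m$ by $L$ in this rate and add the noise-free error. We show that this is impossible, and we find the missing factors.

\begin{thm}\label{finite}
Let $q\in(1,\infty]$, $\epsilon\in[0,1)$, $m\ge1$, and $0\le L\le m$. Put
\[
N=\min\Big\{\frac1\epsilon,\ \log_2\Big(1+\frac{m}{\max\{L,1\}}\Big)\Big\}.
\]
Then, with constants as in Theorem \ref{main},
\[
\reg^b_{1+\epsilon}(\F_q,L,m)=\Theta\Big(N^{1/2}+\min\big\{N^{1/4}L^{1/2},\ (NL/\epsilon)^{1/3}\big\}\Big).
\]
Terms with $\epsilon$ in a denominator are read as $\infty$ when $\epsilon=0$. When $\epsilon>0$, we may also take $m=\infty$.
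\end{thm}

In particular, no algorithm for Lipschitz functions has regret $O(\sqrt L+\sqrt{\log m})$ under absolute error. Xie \cite{xie} studied a different noise model, which bounds the number of false labels and measures the errors against $f$.

For the lower bounds, we run the dyadic construction of \cite{long,gen} and repeat each query with random labels, as in \cite{bps,rs}. The noise is spread over many scales, and its amplitude is tuned against the curvature of the loss. For the upper bounds, we use chaining, as in \cite{rs,gg}. We arrange the chain so that scales larger than the current error cost little, which is what removes the dependence on the number of trials.

\section{Sharp bounds for noisy labels}

In this section we prove Theorem \ref{main}, beginning with the upper bound. We write $p=1+\epsilon$. After subtracting $y_0$ from everything, we may assume that $y_0=0$. Any $f\in\F_q$ with $f(x_0)=0$ then lies in $\G=\{f\in\F_q:\|f\|_\infty\le1\}$. Since the classes are nested, it is enough to prove upper bounds for $1<q\le2$ and lower bounds for $q=\infty$. Implied constants in upper bounds may depend on $q$.

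Let $\D_j$ be the set of the $2^j$ closed dyadic subintervals of $[0,1]$ of length $2^{-j}$. We use the following inequality of Paley.

\begin{lem}[\cite{paley}]\label{paley}
Let $1<q<\infty$ and $g\in L^q[0,1]$, and let $g_j$ be obtained by averaging $g$ over each interval of $\D_j$. Then $\|(\sum_{j\ge0}(g_{j+1}-g_j)^2)^{1/2}\|_q\le C_q\|g\|_q$, where $C_q$ depends only on $q$.
\end{lem}

For $f\in\G$, let $f_j$ be the linear interpolant of $f$ at the multiples of $2^{-j}$. For $I\in\D_j$, put $\delta_I=\max_I|f-f_j|$. We have $\delta_I\le1$, since any two values of $f$ differ by at most $1$. Let $n_k$ be the number of dyadic intervals $I$, of all lengths, with $\delta_I>2^{-k}$. The next estimate is a variant of those of Dorronsoro \cite{dor}.

\begin{lem}\label{count}
Uniformly over $f\in\G$, we have $\sum_{k\ge1}(2^{-k}n_k)^2=O(1)$.
\end{lem}

\begin{proof}
Let $b_i=\|f_{i+1}'-f_i'\|_q$ and $\beta=1-1/q$. As $q\le2$, Minkowski's inequality gives $(\sum_i b_i^2)^{1/2}\le\|(\sum_i(f_{i+1}'-f_i')^2)^{1/2}\|_q$. This is $O(1)$ by Lemma \ref{paley} with $g=f'$.

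On $Q\in\D_i$, the function $|f_{i+1}-f_i|$ is a tent of some height $c_Q$, with slopes $\pm2^{i+1}c_Q$. Hence $(\sum_{Q\in\D_i}c_Q^q)^{1/q}\le2^{-i\beta}b_i$. For $I\in\D_j$ we have $\delta_I\le\sum_{i\ge j}(\sum_{Q\in\D_i,\,Q\subseteq I}c_Q^q)^{1/q}$. By the triangle inequality in $\ell^q$, for each $l\ge0$,
\[
\Big(\sum_{j\ge l}\sum_{I\in\D_j}\delta_I^q\Big)^{1/q}\le\sum_{j\ge l}\sum_{i\ge j}2^{-i\beta}b_i=\sum_{i\ge l}(i-l+1)2^{-i\beta}b_i.
\]
Let $d_1\ge d_2\ge\cdots$ be the nonincreasing rearrangement of the numbers $\delta_I$. Fewer than $2^l$ dyadic intervals are longer than $2^{-l}$, so the left side is at least $2^{l/q}d_{2^{l+1}}$. Therefore
\[
2^ld_{2^{l+1}}\le\sum_{i\ge l}(i-l+1)2^{-(i-l)\beta}b_i.
\]
The right side is the convolution of $(b_i)$ with a summable sequence, so $\sum_l4^ld_{2^{l+1}}^2=O(1)$. Together with $d_1\le1$, this gives $\sum_t t\,d_t^2=O(1)$. Finally,
\[
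\sum_{k\ge1}4^{-k}n_k^2=\sum_{t\ge1}(2t-1)\sum_{k:\,2^{-k}<d_t}4^{-k}\le\frac83\sum_{t\ge1}t\,d_t^2.\qedhere
\]
\end{proof}

We turn this into a code by the tree encoding method of \cite{cddd}. A given $f$ may need about $2^k$ bits at accuracy $2^{-k}$, but it cannot need that many at many scales. This is the kind of saving found in Talagrand's ellipsoid theorem \cite{tal}.

\begin{lem}\label{code}
For each $k\ge0$ there is a countable set $\cH_k$ of functions from $[0,1]$ to $[-1,1]$, with positive weights $\pi_k$ of total at most $1$, such that the following holds. We have $\cH_0=\{0\}$, and each $f\in\G$ has approximations $h_k\in\cH_k$ with
\[
\|f-h_k\|_\infty\le2^{-k}\qquad\text{and}\qquad\sum_{k\ge0}\Big(2^{-k}\ln\frac1{\pi_k(h_k)}\Big)^2=O(1).
\]
\end{lem}

\begin{proof}
Set $\pi_0(0)=1$, and fix $k\ge1$ and $f\in\G$. Starting from $[0,1]$, keep bisecting every current interval $I$ with $\delta_I>2^{-k-1}$. This stops because $n_{k+1}$ is finite. At each endpoint $x$ of the final partition, let $z(x)$ be an integer nearest to $2^kf(x)$. Let $h_k$ linearly interpolate the values $2^{-k}z(x)$. Then $\|h_k\|_\infty\le1$ and $\|f-h_k\|_\infty\le2^{-k}$.

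To describe $h_k$, first list the bisection tree in preorder, with one bit per node to say whether it is a leaf. Then list $z(0)$ and $z(1)$. Finally, for each bisected interval $I=[a,b]$, list the integer $2z(\frac{a+b}2)-z(a)-z(b)$. Its absolute value is at most $2^{k+1}\delta_I+2$. We use a prefix-free code in which an integer $z$ takes $O(\log(2+|z|))$ bits, so $I$ accounts for $O(\lceil\log_2(2^{k+1}\delta_I)\rceil)$ bits. This ceiling equals the number of $j\in\{1,\dots,k+1\}$ with $\delta_I>2^{-j}$. The whole description therefore has length $O(k+\sum_{j=1}^{k+1}n_j)$.

Let $\cH_k$ be the set of functions that arise in this way, and let $\pi_k(h)=2^{-l}$ where $l$ is the length of a shortest description of $h$. The descriptions are prefix-free, so the weights total at most $1$ by Kraft's inequality. We have
\[
2^{-k}\ln\frac1{\pi_k(h_k)}=O\Big(k2^{-k}+\sum_{j=1}^{k+1}2^{j-k}\cdot2^{-j}n_j\Big).
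\]
The inner sum is the convolution of $(2^{-j}n_j)$ with a summable sequence, so Lemma \ref{count} finishes the proof.
\end{proof}

We now define the algorithm. At each scale it uses the multiplicative update of \cite{cms}. It combines the scales through the intermediate value theorem, as in defensive forecasting \cite{vts}. From here on, sums over $k$ range over $k\ge1$.

\begin{lem}\label{alg}
Let $\theta_1,\theta_2,\dots>0$. There is an algorithm that on each trial $t\ge1$ sees $x_t$, predicts $\hat y_t\in[-3,3]$, and then receives an arbitrary real number $g_t$, with the following guarantee. For every $f\in\G$, writing $\Delta_t=\hat y_t-f(x_t)$,
\[
\sum_tg_t\Delta_t\le O\Big(\Big(\sum_k\theta_k^{-2}\Big)^{1/2}\Big)+\sum_t(U_t+V_t),
\]
where
\[
U_t=3g_t^2\sum_{k:\,2^{-k}<|\Delta_t|}\theta_k2^{-k}\qquad\text{and}\qquad V_t=12|g_t|\sum_{k:\,\theta_k|g_t|>1}2^{-k}.
\]
\end{lem}

\begin{proof}
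For $h\in\cH_k$, let $I_k(h,x)$ be the closed interval with center $h(x)$ and radius $3\cdot2^{-k}$. It lies in $[-3,3]$, and $I_0(0,x)=[-3,3]$. Let $P(z,I)$ denote the point of $I$ nearest to $z$.

An \emph{expert at level $k\ge1$} is a pair $e=(h,\tilde h)\in\cH_{k-1}\times\cH_k$ with $\|h-\tilde h\|_\infty\le3\cdot2^{-k}$. Its initial weight is $\pi_{k-1}(h)\pi_k(\tilde h)$, and we define
\[
\psi_e(x,z)=P(z,I_{k-1}(h,x))-P(z,I_k(\tilde h,x)).
\]
The second interval is contained in the first and is shorter by $6\cdot2^{-k}$. Hence $|\psi_e|\le6\cdot2^{-k}$ and $\psi_e(x,-3)\le0\le\psi_e(x,3)$.

On trial $t$, let $\Psi_{k,t}(z)$ be the average of $\psi_e(x_t,z)$ over the experts at level $k$, in proportion to their current weights. By uniform convergence, $\sum_k\Psi_{k,t}$ is continuous. It is nonpositive at $-3$ and nonnegative at $3$. We predict its least zero $\hat y_t$ in $[-3,3]$. Call level $k$ \emph{active} on trial $t$ if $\theta_k|g_t|\le1$. At each active level, multiply the weight of each expert $e$ by $1+\eta_kg_t\psi_e(x_t,\hat y_t)$, where $\eta_k=2^k\theta_k/12$. This factor lies in $[\frac12,\frac32]$. Weights at the other levels stay the same.

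Fix $f\in\G$ and take $h_k$ from Lemma \ref{code}. Then $e_k=(h_{k-1},h_k)$ is an expert at level $k$. Let $w_k$ be its initial weight, and put $\psi_{k,t}=\psi_{e_k}(x_t,\hat y_t)$. The intervals $I_k(h_k,x_t)$ shrink from $[-3,3]$ to the point $f(x_t)$, so $\sum_k\psi_{k,t}$ telescopes to $\Delta_t$. By the choice of $\hat y_t$,
\begin{equation}\label{tele}
\Delta_t=\sum_k\big(\psi_{k,t}-\Psi_{k,t}(\hat y_t)\big).
\end{equation}
If $|\Delta_t|\le2^{-k}$, then $\hat y_t\in I_k(h_k,x_t)$ and so $\psi_{k,t}=0$. It follows that $\sum_k\eta_kg_t^2\psi_{k,t}^2\le U_t$.

Let $T_k$ be the set of trials on which level $k$ is active. The total weight at level $k$ starts at no more than $1$, and it is multiplied by $1+\eta_kg_t\Psi_{k,t}(\hat y_t)$ for each $t\in T_k$. At the end it is at least the weight of $e_k$. Since $z-z^2\le\ln(1+z)\le z$ for $|z|\le\frac12$, we get
\[
\sum_{t\in T_k}g_t\big(\psi_{k,t}-\Psi_{k,t}(\hat y_t)\big)\le\frac{\ln(1/w_k)}{\eta_k}+\eta_k\sum_{t\in T_k}g_t^2\psi_{k,t}^2.
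\]
For $t\notin T_k$, we use $g_t(\psi_{k,t}-\Psi_{k,t}(\hat y_t))\le12|g_t|2^{-k}$. Summing over $k$ and applying \eqref{tele} gives
\[
\sum_tg_t\Delta_t\le12\sum_k\frac{2^{-k}\ln(1/w_k)}{\theta_k}+\sum_t(U_t+V_t).
\]
The Cauchy--Schwarz inequality and Lemma \ref{code} bound the first sum as required.
\end{proof}

To learn with loss exponent $p=1+\epsilon$, we put $r_t=\hat y_t-y_t$ and give the algorithm the feedback $g_t=|r_t|^\epsilon\sgn(r_t)$, with $g_t=0$ if $r_t=0$. Fix $f\in\G$ with $p$-error at most $L$, and let $M_t=\max\{|r_t|,|f(x_t)-y_t|\}$. Note that $|\Delta_t|\le\min\{4,2M_t\}$. When $M_t>0$, define
\[
W_t=\frac\epsilon2M_t^{\epsilon-1}\Delta_t^2.
\]

\begin{lem}\label{absorb}
Let $\epsilon\in[0,1)$, $0\le\kappa\le\frac14$, and $\mu\ge0$. Suppose that $U_t+V_t-W_t\le\kappa(M_t^p+\mu)$ whenever $M_t>0$. Then the regret against $f$ in at most $m$ trials is at most $O((\sum_k\theta_k^{-2})^{1/2}+\kappa(L+m\mu))$.
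\end{lem}

\begin{proof}
Trials with $M_t=0$ add nothing to the regret or to either side of Lemma \ref{alg}. For $M>0$, the function $z\mapsto|z|^p/p-\frac\epsilon2M^{\epsilon-1}z^2$ is convex on $[-M,M]$. Its supporting line at $r_t$, with $M=M_t$, gives
\[
\tfrac1p\big(|r_t|^p-|f(x_t)-y_t|^p\big)\le g_t\Delta_t-W_t.
\]
Let $X$ be the regret, which we may assume is positive. We have $\sum_tM_t^p\le X+2L$, so Lemma \ref{alg} yields $X/2\le O((\sum_k\theta_k^{-2})^{1/2})+\kappa(X+2L+m\mu)$. Now subtract $\kappa X\le X/4$.
\end{proof}

For the rest of this section, let
\[
\ell=L\sqrt\epsilon\qquad\text{and}\qquad H=\min\Big\{\sqrt\ell,\ \epsilon^{-1}(\epsilon^2\ell)^{\frac p{p+2}}\Big\}.
\]
The first term is the minimum exactly when $\epsilon^2\ell\le1$, that is, when $L\le\epsilon^{-5/2}$. Since $\frac p{p+2}=\frac13+O(\epsilon)$ and $\epsilon^\epsilon=\Theta(1)$, Theorem \ref{main} is equivalent to $\reg_p(\F_q,L)=\Theta(\epsilon^{-1/2}(1+H))$.

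\begin{thm}\label{upper}
If $\epsilon\in(0,1)$ and $q>1$, then $\reg_{1+\epsilon}(\F_q,L)=O(\epsilon^{-1/2}(1+H))$.
\end{thm}

\begin{proof}
Let $\theta=c/(1+H)$ for a small absolute constant $c\in(0,1)$, and take $\theta_k=\theta2^{k\epsilon/2}$. Then $(\sum_k\theta_k^{-2})^{1/2}=O(\epsilon^{-1/2}/\theta)$.

Consider a trial with $M=M_t>0$, and let $u=|\Delta_t|/M\in[0,2]$. Summing a geometric series with ratio at most $2^{-1/2}$ and using $|\Delta_t|\le4$, we obtain
\[
U_t\le12\theta M^{2\epsilon}|\Delta_t|^{1-\epsilon/2}\le24\theta M^{2\epsilon}|\Delta_t|^{1-\epsilon}=24\theta u^{1-\epsilon}M^p.
\]
If $\theta_k|g_t|>1$, then $\theta(2^kM)^\epsilon>1$, so $2^{-k}<\theta^{1/\epsilon}M$. Hence $V_t\le24\theta^{1/\epsilon}M^p$, and
\[
U_t+V_t-W_t\le\Big(24\theta u^{1-\epsilon}-\frac\epsilon2u^2+24\theta^{1/\epsilon}\Big)M^p.
\]
Let
\[
\kappa_0=\theta\min\{1,\theta/\epsilon\}^{(1-\epsilon)/p}=\min\{\theta,\ \epsilon(\theta/\epsilon)^{2/p}\}.
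\]
The quantity $24\theta u^{1-\epsilon}-\frac\epsilon2u^2$ is at most $48\theta$, and it is positive only if $u^p<48\theta/\epsilon$. So it is at most $O(\kappa_0)$. Also $\theta^{1/\epsilon}\le\theta\cdot\theta^{(1-\epsilon)/p}\le\kappa_0$. When $c$ is small enough, Lemma \ref{absorb} therefore applies with $\kappa=O(\kappa_0)$ and $\mu=0$. It bounds the regret by
\[
O\big(\epsilon^{-1/2}(1+H+\kappa_0\ell)\big).
\]
If $H=\sqrt\ell$, then $\kappa_0\ell\le\theta\ell\le H$. Otherwise $\kappa_0\ell\le\epsilon\ell(\epsilon H)^{-2/p}=H$.
\end{proof}

We turn to the lower bound. The first lemma measures what the adversary gains by repeating one input. The function will take the value $v\pm a$ there, but the labels are $v\pm\rho a$. The factor $\rho$ is needed once there are more than about $\epsilon^{-2}$ repetitions, and it is the source of the third range in Theorem \ref{main}.

\begin{lem}\label{block}
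Let $\epsilon\in[0,1)$, $v\in\mathbb{R}$, $a>0$, $n\ge1$, and $\rho\ge\max\{1,4\epsilon\sqrt n\}$. Present the labels $v+\xi_1\rho a,\dots,v+\xi_n\rho a$, where the $\xi_j$ are independent uniform signs. Let $\xi$ be the majority sign, with $\xi=1$ in a tie. On these trials the constant prediction $v+\xi a$ has $p$-error at most $4n\rho^pa^p$, and every algorithm has expected regret at least $\frac14\sqrt n\,\rho^\epsilon a^p$ against it.
\end{lem}

\begin{proof}
Each error of $v+\xi a$ is at most $2\rho a$, which gives the first claim. By convexity, every algorithm has expected $p$-error at least $n(\rho a)^p$. With $u=1/\rho$ and $S=\sum_j\xi_j$, the $p$-error of $v+\xi a$ is
\[
(\rho a)^p\Big(n\,\frac{(1+u)^p+(1-u)^p}2-|S|\,\frac{(1+u)^p-(1-u)^p}2\Big).
\]
The second fraction is at least $u$. The first equals $1+\sum_{j\ge1}\binom p{2j}u^{2j}$. These binomial coefficients are nonnegative and sum to $2^\epsilon-1\le\epsilon$, so the first fraction is at most $1+\epsilon u^2$. By H\"older's inequality, $\mathbb{E}|S|\ge(\mathbb{E}S^2)^{3/2}/(\mathbb{E}S^4)^{1/2}\ge\sqrt{n/3}$. The expected regret is thus at least
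\[
(\rho a)^p\Big(\frac{u\sqrt n}2-\epsilon nu^2\Big)\ge\frac14(\rho a)^pu\sqrt n.\qedhere
\]
\end{proof}

Next we place such blocks at many scales. Part (a) below is essentially the construction of Long and Geneson \cite{long,gen}.

\begin{lem}\label{adv}
Let $\epsilon\in[0,1)$, and let $K\ge1$ be an integer with $K\epsilon\le1$. In each case below there is a random sequence of trials with $x_0=y_0=0$, and a random $f\in\F_\infty$ with $f(0)=0$. Neither depends on the algorithm.
\begin{enumerate}
\item[(a)] There are $2^K-1$ trials after trial $0$, the $p$-error of $f$ is $0$, and every algorithm has expected regret at least $\sqrt K/256$.
\item[(b)] Let $s\ge0$ and $n\ge1$ be integers, let $\rho\ge\max\{1,4\epsilon\sqrt n\}$, and put $B=\sqrt K(\rho2^{-s})^\epsilon$. There are $n2^s(2^K-1)$ trials after trial $0$, all labels have absolute value at most $\frac12+\rho2^{-s-3}$, the $p$-error of $f$ is always at most $Bn\rho$, and every algorithm has expected regret at least $B\sqrt n/1024$.
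\end{enumerate}
\end{lem}

\begin{proof}
We prove (b) first. Start with $f=0$ and modify it in stages $i=s,\dots,s+K-1$. At the start of stage $i$, the function $f$ will be linear on each interval of $\D_{i+1}$, with
\[
f(0)=f(1)=0,\qquad|f'|\le1,\qquad\int_0^1f'(x)^2\,dx=\frac{i-s}{8K}.
\]
The set where $|f'|>\frac12$ then has measure at most $\frac12$. So we can select $2^i$ intervals of $\D_{i+1}$ on which $|f'|\le\frac12$.

Let $a_i=2^{-i-3}/\sqrt K$. For each selected interval $I$ in turn, query its midpoint $x$ on $n$ trials. Use the labels of Lemma \ref{block} with $v=f(x)$, $a=a_i$, and fresh signs. Then add to $f$ the tent supported on $I$ whose value at $x$ is $\xi a_i$. This leaves the values of $f$ at all other inputs queried so far unchanged. The slopes on the two halves of $I$ change by opposite amounts of size $1/(2\sqrt K)\le\frac12$. So $|f'|\le1$ still holds, and $\int f'^2$ grows by $|I|/(4K)$. The selected intervals have total length $\frac12$, so the displayed conditions hold at the next stage.

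We always have $|f|\le\frac12$, which gives the bound on the labels. Let
\[
D=\sum_{i=s}^{s+K-1}2^ia_i^p=8^{-p}K^{-p/2}2^{-s\epsilon}\sum_{j=0}^{K-1}2^{-j\epsilon}.
\]
As $K\epsilon\le1$, both $K^{-\epsilon/2}$ and each $2^{-j\epsilon}$ lie in $[\frac12,1]$. Hence $\frac1{256}\sqrt K2^{-s\epsilon}\le D\le\frac18\sqrt K2^{-s\epsilon}$. Apply Lemma \ref{block} to each block, conditionally on the earlier blocks. The final $f$ has $p$-error at most $4n\rho^pD\le Bn\rho$, and the expected regret is at least $\frac14\sqrt n\,\rho^\epsilon D\ge B\sqrt n/1024$.

For (a), run the same construction with $s=0$ and $n=\rho=1$. Each label then equals the value of $f$, and by convexity the algorithm has expected $p$-error at least $D$.
\end{proof}

\begin{thm}\label{lower}
If $\epsilon\in(0,1)$, then $\reg_{1+\epsilon}(\F_\infty,L)=\Omega(\epsilon^{-1/2}(1+H))$.
\end{thm}

\begin{proof}
Let $K=\lfloor1/\epsilon\rfloor$. Lemma \ref{adv}(a) gives the bound $\Omega(\epsilon^{-1/2})$, so we may assume that $H\ge16$. Put
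\[
\rho=\max\{1,\epsilon^2\ell\}^{\frac1{p+2}}\qquad\text{and}\qquad\nu=\ell\rho^{-p}.
\]
Considering the cases $\epsilon^2\ell\le1$ and $\epsilon^2\ell>1$ separately, we find that $\rho=\max\{1,\epsilon\sqrt\nu\}$ and $H=\rho^\epsilon\sqrt\nu$. In particular $\nu\ge16$, since otherwise $\rho<4$ and $H<16$.

Let $n=\lfloor\nu/16\rfloor$, so that $n\ge\nu/32$ and $4\epsilon\sqrt n\le\rho$. Apply Lemma \ref{adv}(b) with $s=0$. The $p$-error of $f$ is always at most $\sqrt Kn\rho^p\le\epsilon^{-1/2}\ell=L$. The expected regret is $\Omega(\sqrt K\rho^\epsilon\sqrt\nu)=\Omega(\epsilon^{-1/2}H)$, so some outcome of the signs forces this much regret.
\end{proof}

Theorems \ref{upper} and \ref{lower} together prove Theorem \ref{main}. The sequences in Lemma \ref{adv} do not depend on the predictions, so the lower bound also holds for the expected regret of randomized algorithms.

\section{Bounded labels and large exponents}

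The same lemmas give Theorem \ref{finite}. The adversary can no longer enlarge the labels, so it moves the construction to finer scales. The learner responds by making $\theta_k$ smallest near those scales.

\begin{proof}[Proof of Theorem \ref{finite}]
Note that $N\ge1$. In this proof, let
\[
L'=\max\{L,1\},\qquad\ell=L/\sqrt N,\qquad H=\min\{\sqrt\ell,(\ell/\epsilon)^{1/3}\}.
\]
We must show that the optimal regret is $\Theta(\sqrt N(1+H))$.

\medskip\noindent\emph{Upper bound.} Let $\alpha=1/N$, so that $\epsilon\le\alpha\le1$. If $\alpha=\epsilon$, set $\mu=0$. Otherwise $m$ is finite, and we set $\mu=2^{-N}\le L'/m$. Let $\theta=c/(1+H)$ for a small absolute constant $c\le\frac1{16}$, and let $\tau=\min\{1,\theta/\epsilon\}\ge\theta$. Take
\[
\theta_k=\theta\max\{2^k\tau,(2^k\tau)^{-1}\}^{\alpha/2}.
\]
Then $(\sum_k\theta_k^{-2})^{1/2}=O(\sqrt N/\theta)$. Consider a trial with $M=M_t>0$. The labels lie in $[-1,1]$, so $M\le4$ and $|g_t|\le4$. We claim that
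\begin{equation}\label{claim}
U_t+V_t-W_t\le O\big(\theta\tau(M^p+\mu)\big).
\end{equation}

Write $|\Delta_t|=\tau Mv$ and $b=M^{(\epsilon-\alpha)/2}$. Bounding the maximum in $\theta_k$ by a sum, and summing two geometric series, we get
\begin{align*}
U_t&=O\Big(\theta\tau M^{2\epsilon}\big((Mv)^{1+\alpha/2}+(Mv)^{1-\alpha/2}\big)\Big)\\
&=O\Big(\theta\tau M^p\big(1+v^{3/2}+b(1+v)\big)\Big).
\end{align*}
If $\tau=1$, then $v\le2$. If $\tau<1$, then $W_t=\frac12\theta\tau M^pv^2$, and we maximize the resulting bound on $U_t-W_t$ over $v\ge0$. In both cases $U_t-W_t\le O(\theta\tau M^p(1+b^2))$. If $\alpha=\epsilon$, then $b=1$. Otherwise, with $\gamma=(\alpha-\epsilon)/p\in(0,\alpha]$,
\[
M^pb^2=(M^p)^{1-\gamma}\le(M^p+\mu)\mu^{-\gamma}\le2(M^p+\mu).
\]

It remains to bound $V_t$. If $2^{-k}\ge\tau$, then $\theta_k\le\theta\tau^{-1/2}\le\frac14$, so level $k$ is active. Every inactive level therefore has $2^{-k}<\tau(\theta|g_t|)^{2N}$, and
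\[
V_t\le24\tau|g_t|(\theta|g_t|)^{2N}.
\]
If $\alpha=\epsilon$, this is at most $24\theta\tau M^{2+\epsilon}=O(\theta\tau M^p)$. Otherwise it is at most $24\theta\tau g_t^2\,4^{1-2N}=O(\theta\tau\mu)$, because $\theta|g_t|\le\frac14$. This proves \eqref{claim}.

For small enough $c$, Lemma \ref{absorb} now bounds the regret by $O(\sqrt N/\theta+\theta\tau L')$. Since $\theta\tau\ell\le\min\{\theta\ell,\theta^2\ell/\epsilon\}\le H$, this is $O(\sqrt N(1+H))$.

\medskip\noindent\emph{Lower bound.} Let $K=\lfloor N\rfloor$. Then $K\epsilon\le1$ and $2^K-1\le m/L'$. Lemma \ref{adv}(a) gives the bound $\Omega(\sqrt N)$, so we may assume that $H\ge4$. Let $n=\lfloor H^2/16\rfloor$, and let $\rho=2^s$ for the least integer $s\ge0$ with $2^s\ge\epsilon H$. Then $\rho\ge4\epsilon\sqrt n$ and
\[
n\rho\le\max\{H^2,\epsilon H^3\}\le\ell.
\]
In Lemma \ref{adv}(b) we have $B=\sqrt K$. The labels lie in $[-1,1]$, the number of trials is at most $\ell m/L'\le m$, and the $p$-error of $f$ is at most $\sqrt K\ell\le L$. The expected regret is $\Omega(\sqrt{Kn})=\Omega(\sqrt NH)$.
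\end{proof}

We finish with the exponents $p\ge2$ and unrestricted labels, where a single outlier is already the worst case up to a constant factor. The case $p=q=2$ is due to \cite{clw}.

\begin{thm}\label{large}
If $p\ge2$ and $q\in(1,\infty]$, then $\reg_p(\F_q,L)=\Theta(1+L^{1-1/p})$, where the constants depend on $p$ and $q$.
\end{thm}

\begin{proof}
Let $Z=L+1$ and $\theta=cZ^{1/p-1}$. Apply Lemma \ref{alg} with $\theta_k=\theta2^{k/2}$ and $g_t=|r_t|^{p-1}\sgn(r_t)$. We have $U_t+V_t\le15g_t^2\sum_k\theta_k2^{-k}=O(\theta g_t^2)$. Also $|r_t|\le L^{1/p}+4$, so $g_t^2=O(Z^{1-2/p}|r_t|^p)$. By convexity, the regret $X$ satisfies
\[
X\le p\sum_tg_t\Delta_t\le Cc^{-1}Z^{1-1/p}+CcZ^{-1/p}(X+L)
\]
for some $C$ depending only on $p$ and $q$. Taking $c=1/(2C)$ gives $X\le O(Z^{1-1/p})$.

For the lower bound, let $x_0=y_0=0$ and $x_1=1$. Let $y_1$ be whichever of $\pm(1+L^{1/p})$ is farther from $\hat y_1$, and let $f(x)=\pm x$ with the same sign. The regret is at least $(1+L^{1/p})^p-L\ge\max\{1,pL^{1-1/p}\}$.
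\end{proof}

\section{Discussion}

Theorems \ref{main} and \ref{large} determine the growth of $\reg_p(\F_q,L)$ for all fixed $p,q>1$. The exponent of $L$ is $\frac p{p+2}$ for $p\le2$ and $1-\frac1p$ for $p\ge2$. As $p$ decreases to $1$, this exponent tends to $\frac13$, although the exponent for absolute error in Theorem \ref{finite} is $\frac12$. The two are consistent because the range in which the regret grows like $\sqrt L$ extends to $L=(p-1)^{-5/2}$.

Our constants are not sharp, and our upper bounds deteriorate as $q$ decreases to $1$. It would be interesting to find the joint dependence on $\epsilon$, $L$, and $q-1$, and to find the analogue of Theorem \ref{finite} for unrestricted labels.

Finally, our algorithm is tuned to $L$ and maintains infinitely many weights. We do not know whether the same regret can be achieved in time polylogarithmic in $t$ on trial $t$, as linear interpolation achieves when there is no noise.

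\end{document}
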